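# 0-1 Semidefinite Programming for Spectral Clustering: A Direct Proof of the Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng modelled K-means, kernel K-means and normalized cut as a single 0-1 semidefinite program (0-1 SDP), and proved that principal component analysis (PCA) and projected PCA each yield a 2-approximation to it. We prove both results by one chain of three elementary inequalities. The proof solves no relaxation and invokes no theorem on best low-rank approximation. The same chain sharpens the ratio 2 to $1+\lambda_{r+1}/\lambda_r$, where $r$ eigenvectors are kept, and it also covers any larger number of eigenvectors. For projected PCA, the resulting bounds are best possible.

**Key words.** K-means clustering, Normalized cut, 0-1 semidefinite programming, Principal component analysis, Approximation ratio.

## 1 Introduction

Clustering asks for a division of $n$ objects into $k$ groups of similar objects. Spectral methods record the similarities in a matrix $W$, keep a few leading eigenvectors, and cluster the resulting low-dimensional points. A basic question is how much this reduction loses.

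For classical K-means, Drineas et al. [4] showed that $k$ eigenvectors lose at most a factor 2. Peng and Wei [10] showed that $k-1$ suffice after centering. Peng [9] proved both statements for a 0-1 SDP that also contains kernel K-means and the normalized cut of Shi and Malik [11]. Our subject is his main result, the 2-approximation by projected PCA [9, Theorem 3.4], together with its companion for PCA [9, Theorem 3.2].

The earlier proofs known to us share one plan. Its shortest form is the argument of [4] as presented by Boutsidis et al. [1, Section 2.2]. The cost of the computed clustering is split into a kept part and a discarded part. The kept part is compared with the optimum. The discarded part is bounded by the sum of all discarded eigenvalues. A separate theorem then shows that this sum is also at most the optimum. That theorem is the Eckart–Young theorem in [1], and in [9] it is the solution of an SDP relaxation, which amounts to Ky Fan's principle [5]. Cohen et al. [2] use the same lower bound, together with further lemmas on sketches, to show that $\lceil k/\varepsilon\rceil$ eigenvectors give the ratio $1+\varepsilon$.

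We dispense with the sum of the discarded eigenvalues and with the theorem about it. We follow a single number $t$, the weight that an optimal clustering puts on the discarded eigenvectors. If $\lambda$ is the last eigenvalue kept, the algorithm loses at most $\lambda t$. The same weight $t$ is missing from the kept eigenvectors, so the optimal clustering costs at least $\lambda t$.

The tools are classical. Comparing eigenvalues with a threshold is the device in the textbook proof of Ky Fan's principle, and Meilă [8] used the number $t$ to measure the distance from a clustering to the principal subspace. The simplification is to apply that device directly to the loss of the algorithm. The whole theorem then takes about as much work as the lemma that earlier proofs quote, and sharper ratios follow from the same computation.

Section 2 describes the model. Section 3 states the algorithms, proves the main theorem and sharpens it. Section 4 concludes.

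## 2 0-1 SDP for Clustering

We first state the model and then identify its feasible solutions. The proof of the main theorem needs only the first of these two parts.

### 2.1 The Unified Model

Let $W$ be a symmetric positive semidefinite $n\times n$ matrix, and let $s$ be a unit vector with positive entries. The model of [9] is

$$
\begin{aligned}
\min\quad & f(Z)=\mathrm{Tr}(W(I-Z))\\
& Zs=s,\quad \mathrm{Tr}(Z)=k,\\
& Z\ge 0,\quad Z^2=Z=Z^T,
\end{aligned}\tag{1}
$$

where $Z\ge0$ is meant entrywise. For $k=1$ the only feasible matrix is $ss^T$, and for $k=n$ it is $I$. There is nothing to approximate in these cases, so we assume $1<k<n$.

### 2.2 Feasible Solutions and Partitions

For $C\subseteq\{1,\dots,n\}$, let $s_C$ agree with $s$ on $C$ and vanish elsewhere. The next statement is known; see [9, Theorem 2.2], [10], and Flor's description of nonnegative idempotent matrices [6]. For completeness we derive it from the standard quadratic form of a graph Laplacian [7].

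**Proposition 2.1.** *The feasible solutions of (1) are exactly the matrices*

$$Z=\sum_{C}\frac{s_Cs_C^T}{\|s_C\|^2},\tag{2}$$

*where $C$ runs over a partition of $\{1,\dots,n\}$ into $k$ nonempty sets.*

*Proof.* The vectors $s_C$ are nonnegative, mutually orthogonal and sum to $s$, so (2) is feasible.

Conversely, let $Z$ be feasible, and let $y_i$ be its $i$-th column divided by $s_i$. Then $z_{ij}=s_is_j\,y_i^Ty_j$. Using $Zs=s$, we get

$$\frac12\sum_{i,j}z_{ij}s_is_j\|y_i-y_j\|^2=\sum_i z_{ii}-\sum_{i,j}z_{ij}^2=\mathrm{Tr}(Z-Z^2)=0.$$

Every term on the left is nonnegative, so $z_{ij}=0$ unless $y_i=y_j$. Group the indices by the value of $y_i$. Then $Z$ is block diagonal, and the block of a group $C$ is a multiple of $s_Cs_C^T$. The equation $Zs=s$ makes this multiple $1/\|s_C\|^2$. Each block has trace 1, so there are $k$ groups. □

If $s$ is constant and $w_{ij}=x_i^Tx_j$, substituting (2) in $f$ gives the sum of squared distances from the points $x_i$ to their cluster means. This is the K-means objective, and other kernel matrices give kernel K-means. For an affinity matrix $A$ with degree vector $d$ and $D=\mathrm{diag}(d)$, take $W=D^{-1/2}AD^{-1/2}$ and $s$ proportional to $d^{1/2}$. This gives the normalized cut model of [9].

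## 3 Approximation Algorithms for 0-1 SDP

The first part of this section recalls the two algorithms of [9], and the second proves their ratio. The third part contains extensions, on which the main theorem does not depend.

### 3.1 Algorithms Based on PCA and Projected PCA

The two algorithms differ only in their first step.

**Approximation Method Based on PCA or Projected PCA**

**Step 1:** Compute orthonormal eigenvectors $u_1,\dots,u_N$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$, in one of two ways.

- *PCA:* diagonalize $W$, and set $N=n$, $r=k$.
- *Projected PCA:* diagonalize $\overline W=(I-ss^T)W(I-ss^T)$ on the subspace $s^\perp$, and set $N=n-1$, $r=k-1$.

**Step 2:** Form $W_r=\sum_{i\le r}\lambda_iu_iu_i^T$.

**Step 3:** Return a global solution $\hat Z$ of (1) with $W_r$ in place of $W$.

Ties may be broken arbitrarily. For projected PCA, $W_r$ is the matrix $\overline WU_{k-1}$ in the notation of [9]. One display there prints $\overline W(I-U_{k-1})$ instead. This is a misprint, as the text after it and equations (23)–(24) of that paper show.

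### 3.2 The Approximation Ratio

**Theorem 3.1** ([9, Theorems 3.2 and 3.4]). *Let $Z^*$ be a global solution of (1), and let $\hat Z$ be returned by either algorithm. Then*

$$\mathrm{Tr}(W(I-\hat Z))\le 2\,\mathrm{Tr}(W(I-Z^*)).$$

*Proof.* For any feasible $Z$, the weights $a_i=u_i^TZu_i$ satisfy

$$0\le a_i\le1,\qquad \sum_i a_i=r,\qquad f(Z)=\sum_i\lambda_i(1-a_i).\tag{3}$$

The first relation holds because $Z$ is an orthogonal projection, and the other two are traces written in the eigenbasis. For projected PCA, the remaining basis vector $s$ contributes $1$ to $\mathrm{Tr}(Z)$, and $(I-Z)s=0$ allows us to replace $W$ by $\overline W$ in $f$.

Let $a_i$ be the weights of $Z^*$ and $b_i$ those of $\hat Z$. Then

$$
f(\hat Z)-f(Z^*)=\sum_i\lambda_i(a_i-b_i)
\;\le\;\sum_{i>r}\lambda_i(a_i-b_i)
\;\le\;\lambda_r\sum_{i>r}a_i
\;=\;\lambda_r\sum_{i\le r}(1-a_i)
\;\le\; f(Z^*).\tag{4}
$$

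The first inequality is the optimality of $\hat Z$ in Step 3. The remaining steps follow from (3) and the ordering of the $\lambda_i\ge0$. □

The proof uses only that $Z^*$ is a candidate in Step 3. It therefore applies unchanged when the same extra constraints are added to (1) and to Step 3. This includes the bounds on cluster sizes in balanced clustering, a case that [9] leaves to the reader.

### 3.3 Sharper Ratios and More Eigenvectors

Suppose now that Step 2 forms $W_m=\sum_{i\le m}\lambda_iu_iu_i^T$, where $r\le m<N$. If $\lambda_m=0$, the reduced problem has the original objective and $\hat Z$ is optimal. Otherwise the two halves of (4) give the following bound.

**Theorem 3.2.** *Suppose that either algorithm keeps $m$ eigenvectors, where $r\le m<N$ and $\lambda_m>0$. Then*

$$f(\hat Z)\le\Big(1+\frac rm\cdot\frac{\lambda_{m+1}}{\lambda_m}\Big)f(Z^*).$$

*Proof.* Put $t=\sum_{i>m}a_i$, so that $0\le t\le r$. As in (4),

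$$f(\hat Z)-f(Z^*)\le\lambda_{m+1}t,\qquad f(Z^*)\ge\lambda_m\sum_{i\le m}(1-a_i)=\lambda_m(m-r+t)\ge\lambda_m\frac mr\,t.$$

Combining the two estimates proves the claim. □

For $m=r$, the original algorithms have ratio at most $1+\lambda_{r+1}/\lambda_r$. For $m=\lceil r/\varepsilon\rceil$ with $0<\varepsilon\le1$, we recover the ratio $1+\varepsilon$ of Cohen et al. [2, Theorem 7]. Their Lemmas 4 and 5 also give a ratio for PCA that depends on the spectrum, namely

$$1+\frac{\sum_{m<i\le m+k}\lambda_i}{\sum_{i>k}\lambda_i}.$$

Neither bound dominates the other. Theirs is better for a long flat tail of eigenvalues. On the other hand, it equals 2 whenever $m=k<\mathrm{rank}(W)\le2k$, however large the gap after $\lambda_k$.

We close the section by showing that the short argument loses nothing in the worst case. A lower bound for reduction by PCA, for suitably chosen $k$, appears in [2]. The example below works for every fixed $k$ and every eigenvalue ratio.

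**Proposition 3.3.** *Let $k\ge2$, $m\ge r=k-1$, $0<\rho\le1$ and $\delta>0$. There is a classical K-means instance with $\lambda_{m+1}/\lambda_m=\rho$ on which projected PCA with $m$ eigenvectors can return $\hat Z$ satisfying*

$$f(\hat Z)/f(Z^*)\ge1+\rho r/m-\delta.$$

*Proof.* Fix an integer $L>8k$. On a set $\Omega$ of $4^L$ equally likely elements, let $g$ take each of the values $2^j$ and $-2^j$ with probability $4^{-j}$, for $j=1,\dots,L$. Let $g=0$ elsewhere. Then $\mathbb Eg=0$ and $\mathbb Eg^2=2L$.

Index the data by $(\omega_1,\dots,\omega_m,\ell)\in\Omega^m\times\{1,\dots,k\}$, with the uniform distribution, and take $s$ constant. For $i\le m$, let $u_i$ be the function $g_i=g(\omega_i)$ scaled to a unit vector. Let $u_{m+1},\dots,u_{m+r}$ be an orthonormal basis of the mean-zero functions of $\ell$. These $m+r$ vectors are orthonormal and orthogonal to $s$. Take data points with Gram matrix

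$$W=\overline W=\sum_{i\le m}u_iu_i^T+\rho\sum_{i=m+1}^{m+r}u_iu_i^T.$$

The partition by $\ell$ costs $m$, so $f(Z^*)\le m$.

For $i\le m$, a cluster $C$ of probability $p$, and $\tau=2/\sqrt p$, we have

$$|\mathbb E(g_i1_C)|\le\tau p+2\sum_{2^j>\tau}2^{-j}\le\tau p+4/\tau=4\sqrt p.$$

By (2), every feasible $Z$ therefore satisfies

$$u_i^TZu_i=\sum_C\frac{(\mathbb E(g_i1_C))^2}{2L\,\mathbb P(C)}\le\frac{8k}{L}\qquad(i\le m).\tag{5}$$

In particular $f(Z^*)>0$.

The reduced problem is K-means for points that do not depend on $\ell$, and it has an optimal partition that does not depend on $\ell$ either. To obtain one, take optimal centers and assign each point to the nearest center of least index. If fewer than $k$ clusters are nonempty, split clusters according to $(\omega_1,\dots,\omega_m)$, which cannot raise the cost.

Let $\hat Z$ represent this partition. Then $\hat Zu_i=0$ for $m<i\le m+r$, and (5) gives

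$$f(\hat Z)\ge m(1-8k/L)+\rho r.$$

It remains to take $L\ge8k/\delta$. □

With $m=r$ and $\rho=1$, this shows that the constant 2 for projected PCA cannot be lowered for any $k\ge2$.

## 4 Conclusions

Both 2-approximation theorems of [9] follow from the single chain (4), which uses only the eigenvectors that the algorithms compute and the trace of a projection. The same chain covers balanced clustering, gives the $1+\varepsilon$ ratio of [2], and yields the exact worst-case ratio of projected PCA in terms of $k$, $m$ and $\lambda_{m+1}/\lambda_m$.

Two questions are not settled here. The instances in Proposition 3.3 are large, and we have not determined the worst ratio for a given number of points. Also, (4) never uses the constraint $Z\ge0$. It would be interesting to know whether an equally direct analysis applies to rounding the SDP relaxation that keeps this constraint, a problem raised in [9].
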